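# A one-estimate proof of weak convergence of a simultaneous method for split equality problems of strictly pseudononspreading mappings

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the weak convergence theorem of Che and Li for the split equality problem of two finite families of strictly pseudononspreading mappings. As in their work, the problem is consistent, each family has a common fixed point and is sufficiently relaxed, and the stepsizes lie between a positive constant and a self-adaptive bound. We view one iteration as a polygonal path in a product space, followed by an average. The conditions on the stepsizes and on the relaxation parameters then give the same inequality for every step of the path, and a single estimate yields all the conclusions. The proof applies to every infinite run whose averaging weights stay away from one. It needs neither the demiclosedness hypothesis of the original theorem nor its positive lower bound on the weights.

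**MSC:** 47H09; 47H05; 47J25

**Keywords:** split equality problem; strictly pseudononspreading mapping; Fejér monotonicity; self-adaptive stepsize; weak convergence

## 1 Introduction

Split equality problems model two unknowns that obey separate constraints and interact through a linear equation. Let $H_1,H_2,H_3$ be real Hilbert spaces, $C\subset H_1$ and $Q\subset H_2$ nonempty closed convex sets, and $A:H_1\to H_3$ and $B:H_2\to H_3$ bounded linear operators. Moudafi [1] asked for $x\in C$ and $y\in Q$ with $Ax=By$, and gave an alternating method for finding them. The fixed point version of the problem, for mappings $U$ and $T$, is to find a point of

$$\Gamma=\{(x,y): Ux=x,\ Ty=y,\ Ax=By\}. \tag{1.1}$$

Moudafi and Al-Shemas [2] solved (1.1) for firmly quasi-nonexpansive mappings by a simultaneous method whose stepsizes depend on $\|A\|$ and $\|B\|$. López *et al.* [3] showed how to avoid operator norms in the split feasibility problem. Stepsizes of their kind were used for (1.1) by Zhao and He [4] and by Zhao [5].

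Che and Li [6] took $U:C\to C$ and $T:Q\to Q$ to be generated by two finite families of strictly pseudononspreading mappings (see Definition 2.1) and studied the following iteration.

**Algorithm 1.1** Start from $(x_0,y_0)\in H_1\times H_2$. For $k\ge0$, put $r_k=Ax_k-By_k$ and

$$\begin{cases}
u_k=x_k-\gamma_kA^*r_k, & x_{k+1}=a_kx_k+(1-a_k)Uu_k,\\
v_k=y_k+\gamma_kB^*r_k, & y_{k+1}=a_ky_k+(1-a_k)Tv_k.
\end{cases}\tag{1.2}$$

Their main result [6, Theorem 3.1], restated as Theorem 3.2 below, gives weak convergence to a point of $\Gamma$. Its hypotheses include demiclosedness of $U-I$ and $T-I$ at the origin, $a_k\in[a,b]\subset(0,1)$, and

$$\varepsilon<\gamma_k<(1-\sigma)\min\left\{\frac{\|r_k\|^2}{\|A^*r_k\|^2},\frac{\|r_k\|^2}{\|B^*r_k\|^2}\right\}\tag{1.3}$$

for some $\varepsilon>0$ and $\sigma\in(0,1)$. We use only the following consequence of (1.3), which is close to the rules in [4, 5]:

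$$\gamma_k\ge\varepsilon,\qquad \gamma_k\bigl(\|A^*r_k\|^2+\|B^*r_k\|^2\bigr)\le2(1-\sigma)\|r_k\|^2.\tag{1.4}$$

The proof in [6] first shows that $U$ and $T$ are quasi-nonexpansive. It then estimates the two variables and their residuals separately, distinguishing cases according to the minimum in (1.3).

The shortest alternative we know passes to a product space, as Xu and Cegielski [7] do, and combines general results on strongly quasi-nonexpansive operators. These results concern relaxations of demicontractive mappings [8, Lemma 2.4], demiclosedness [9], extrapolated Landweber operators [10, Theorem 8], and products and relaxations of weakly regular sequences of operators [11, 12]. That derivation is brief only when their proofs are left out.

Both routes establish properties of operators and then transfer them to composite operators. We work instead with the individual steps that the algorithm takes. The gradient step and all the relaxation steps satisfy one inequality, (2.4) below. Summing it shows that every step tends to zero, and the theorem follows.

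The devices we use are classical, and our contribution is the shorter argument made from them. Inequality (2.4) is the pointwise form of strong quasi-nonexpansiveness [12, Lemma 2.5]. Summing it along a composition, and identifying the fixed points of the composition in this way, are familiar from cyclic projection methods; see [13, Proposition 2.10] and [11, Fact 2.8]. We recover $r_k\to0$ as in the proof of [10, Theorem 8(iv)]. The last step reproves the demiclosedness principle of Osilike and Isiogugu [9] and uses Opial's uniqueness argument [14]. None of these results is assumed below.

**Remark 1.1** Two points in the formulation of [6] need care.

(a) Formula (1.2) makes sense only if $u_k\in C$ and $v_k\in Q$. By a *sequence generated by Algorithm 1.1* we mean an infinite sequence for which (1.2) is defined and holds for every $k$. The domain requirement is automatic when $C=H_1$ and $Q=H_2$, which is the setting in which [6] introduces the algorithm.

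(b) In [6] the iteration stops when $r_k=0$, but such an iterate need not be a solution. On the real line, take $A=B=I$, let each family consist of the zero mapping, and let $x_0=y_0=1$. Then $r_0=0$, whereas $\Gamma=\{(0,0)\}$. We therefore continue the iteration when $r_k=0$, in which case (1.4) allows any $\gamma_k\ge\varepsilon$. Every infinite run in the sense of [6] is covered.

## 2 Preliminaries

Let $K$ be a nonempty closed convex subset of a real Hilbert space $H$. The fixed point set of a mapping $V$ is written $F(V)$, and $\rightharpoonup$ denotes weak convergence. We use three textbook facts: bounded sequences in $H$ have weakly convergent subsequences, $K$ is weakly closed, and bounded linear operators preserve weak convergence.

For $\rho\in[0,1)$, a mapping $V:K\to K$ with displacement $D=I-V$ is *$\rho$-strictly pseudononspreading* [9] if

$$\|Vw-Vp\|^2\le\|w-p\|^2+\rho\|Dw-Dp\|^2+2\langle Dw,Dp\rangle,\qquad w,p\in K.\tag{2.1}$$

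Substituting $Vw-Vp=(w-p)-(Dw-Dp)$ gives the equivalent form

$$(1-\rho)\|Dw-Dp\|^2\le2\langle w-p,Dw-Dp\rangle+2\langle Dw,Dp\rangle.\tag{2.2}$$

The following construction is due to Kangtunyakarn and Suantai [15].

**Definition 2.1** The mapping *generated by* $V_1,\dots,V_N:K\to K$ and $\lambda_1,\dots,\lambda_N\in(0,1)$ is

$$R_N\cdots R_1:K\to K,\qquad\text{where } R_i=I-\lambda_i(I-V_i).\tag{2.3}$$

This is the last term of the recursion $U_0=I$, $U_i=\lambda_iV_iU_{i-1}+(1-\lambda_i)U_{i-1}$ used in [6].

We need one lemma.

**Lemma 2.1** *Let $p\in H$ and $\sigma\in(0,1)$. Suppose that each step $w\mapsto w-d$ of a finite path from $z$ to $z'$ satisfies*

$$\|d\|^2\le2(1-\sigma)\langle w-p,d\rangle.\tag{2.4}$$

*Then $\|z'-p\|^2\le\|z-p\|^2-\sigma\sum\|d\|^2$, where the sum runs over the steps of the path.*

*Proof* For each step,

$$\|w-p\|^2-\|w-d-p\|^2=2\langle w-p,d\rangle-\|d\|^2\ge\frac{\sigma}{1-\sigma}\|d\|^2\ge\sigma\|d\|^2.$$

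Add these inequalities. □

## 3 Main results

The spaces $H_1,H_2,H_3$, the sets $C,Q$ and the operators $A,B$ are as in Section 1.

**Theorem 3.1** *For $1\le i\le N$, let $T_i:C\to C$ be $\rho_i$-strictly pseudononspreading and let $S_i:Q\to Q$ be $\tau_i$-strictly pseudononspreading, with $\bigcap_iF(T_i)\ne\emptyset$ and $\bigcap_iF(S_i)\ne\emptyset$. Let $U$ be generated by the $T_i$ and numbers $\lambda_i\in(0,1-\rho_i)$, and let $T$ be generated by the $S_i$ and numbers $\beta_i\in(0,1-\tau_i)$. Assume that $\Gamma\ne\emptyset$.*

*Let $\{(x_k,y_k)\}$ be generated by Algorithm 1.1, where $0\le a_k\le b<1$ and (1.4) holds for some $\varepsilon>0$ and $\sigma\in(0,1)$. Then $\{(x_k,y_k)\}$ converges weakly to a point of $\Gamma$, and*

$$\|Ax_k-By_k\|\to0,\qquad\|x_{k+1}-x_k\|\to0,\qquad\|y_{k+1}-y_k\|\to0.\tag{3.1}$$

*Proof* In the Hilbert space $H=H_1\times H_2$, put $K=C\times Q$, $z_k=(x_k,y_k)$ and $G(x,y)=Ax-By$, so that $G^*r=(A^*r,-B^*r)$. Merge the two families into one family of $m=2N$ self-mappings of $K$:

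$$V_i(x,y)=(T_ix,y),\qquad V_{N+i}(x,y)=(x,S_iy),\qquad\lambda_{N+i}=\beta_i,\qquad\rho_{N+i}=\tau_i.$$

Each $V_i$ satisfies (2.1) with $\rho=\rho_i$, since the unchanged coordinate adds the same amount to both sides. With $D_i=I-V_i$ and $R_i=I-\lambda_iD_i$, we have $(Ux,Ty)=R_m\cdots R_1(x,y)$. Decreasing $\sigma$ preserves (1.4), so we may assume that $\lambda_i\le(1-\sigma)(1-\rho_i)$ for $1\le i\le m$.

*Step 1. Both kinds of step satisfy (2.4).* If $Gp=0$ and $d=\gamma_kG^*Gz_k$, then (1.4) gives

$$\|d\|^2\le2(1-\sigma)\gamma_k\|Gz_k\|^2=2(1-\sigma)\langle z_k-p,d\rangle.$$

If $D_ip=0$, $w\in K$ and $d=\lambda_iD_iw$, then (2.2) gives

$$\|d\|^2\le(1-\sigma)\lambda_i(1-\rho_i)\|D_iw\|^2\le2(1-\sigma)\langle w-p,d\rangle.$$

In particular, suppose that the path $w,\,R_1w,\,\dots,\,R_m\cdots R_1w$ returns to $w$. The $V_i$ have a common fixed point $p$ by hypothesis, and Lemma 2.1 with this $p$ forces every step of the path to vanish. Thus $R_m\cdots R_1$ fixes exactly the common fixed points of the $V_i$, and

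$$\Gamma=\{p\in K: Gp=0,\ D_1p=\dots=D_mp=0\}.\tag{3.2}$$

*Step 2. All steps tend to zero.* The $k$th iteration follows the path

$$w_k^0=z_k,\qquad w_k^{i+1}=w_k^i-d_k^i\quad(0\le i\le m),$$

where $d_k^0=\gamma_kG^*Gz_k$ and $d_k^i=\lambda_iD_iw_k^i$ for $i\ge1$. Here $w_k^1=(u_k,v_k)\in K$ and $z_{k+1}=a_kz_k+(1-a_k)w_k^{m+1}$. For $p\in\Gamma$, Step 1 allows us to apply Lemma 2.1 to this path. By convexity of $\|\cdot\|^2$,

$$\|z_{k+1}-p\|^2\le\|z_k-p\|^2-(1-b)\sigma\sum_{i=0}^m\|d_k^i\|^2.\tag{3.3}$$

Hence $\|z_k-p\|$ converges for every $p\in\Gamma$, the sequence $\{z_k\}$ is bounded, and $d_k^i\to0$ for every $i$. It follows that $w_k^i-z_k\to0$ for every $i$, and so $z_{k+1}-z_k\to0$. Also $\varepsilon\|Gz_k\|^2\le\langle z_k,d_k^0\rangle\to0$. This proves (3.1).

*Step 3. The weak limit.* Let $z_{k_j}\rightharpoonup q$. By Step 2, $Gq=0$ and $w_{k_j}^i\rightharpoonup q$ for every $i$; in particular $q\in K$. For $1\le i\le m$, apply (2.2) to $D_i$ and the points $q$ and $w_{k_j}^i$. Since $D_iw_{k_j}^i=d_{k_j}^i/\lambda_i\to0$ in norm, passing to the limit gives $(1-\rho_i)\|D_iq\|^2\le0$. Thus $q\in\Gamma$ by (3.2).

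If $q$ and $q'$ are two such subsequential limits, both lie in $\Gamma$, so

$$2\langle z_k,q-q'\rangle=\|z_k-q'\|^2-\|z_k-q\|^2+\|q\|^2-\|q'\|^2$$

converges. Taking its limit along the two subsequences gives $\langle q,q-q'\rangle=\langle q',q-q'\rangle$, that is, $q=q'$. The bounded sequence $\{z_k\}$ therefore converges weakly to a point of $\Gamma$. □

The main theorem of [6] is a special case.

**Theorem 3.2** (Che and Li [6, Theorem 3.1]) *Let the two families and the mappings $U,T$ be as in Theorem 3.1, with $\Gamma\ne\emptyset$ and with $U-I$ and $T-I$ demiclosed at the origin. Let $\{(x_k,y_k)\}$ be generated by Algorithm 1.1, where $a_k\in[a,b]\subset(0,1)$ and the stepsizes satisfy (1.3). Then $\{(x_k,y_k)\}$ converges weakly to a point of $\Gamma$, and (3.1) holds.*

*Proof* By (1.3), both $\gamma_k\|A^*r_k\|^2$ and $\gamma_k\|B^*r_k\|^2$ are at most $(1-\sigma)\|r_k\|^2$. Adding gives (1.4). □

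**Remark 3.1** Estimate (3.3) controls the steps themselves, and this is the source of the savings.

- In [6], the limits $Uu_k-x_k\to0$ and $Tv_k-y_k\to0$ come from the term with coefficient $a_k(1-a_k)$ in the identity for the squared norm of a convex combination. Here convexity suffices, and $a_k$ may vanish.
- The limit $r_k\to0$ is read off from $d_k^0\to0$, with no case distinction. The limits $u_k-x_k\to0$ and $v_k-y_k\to0$ are the statement $d_k^0\to0$ itself.
- We pass to the limit only in the defining inequality (2.2). No demiclosedness or regularity property of $U$, of $T$, of a Landweber operator or of their products has to be assumed or proved.

**Remark 3.2** The proof in [6] also uses the assertion that (1.3) makes $\{\gamma_k\}$ bounded. Our proof does not, and the assertion can fail.

Take all spaces and sets equal to $\ell^2$, $A=B=\operatorname{diag}(1/n)$, $T_i=S_i=I$, $a_k=\sigma=1/2$ and $\varepsilon=1/8$. Then $r_{k+1}=(I-\gamma_kA^2)r_k$. Choose the starting point so that $r_0$ has infinite support. Every $r_k$ then has infinite support, because an iteration annihilates at most one coordinate.

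The value $\gamma_k=1/4$ always satisfies (1.3). It multiplies the $n$th coordinate by $1-1/(4n^2)$, which is strictly increasing in $n$. Under repeated use of this value, each coordinate of $r_k/\|r_k\|$ therefore tends to zero, and so $\|Ar_k\|/\|r_k\|\to0$. Any prescribed large stepsize thus becomes admissible after finitely many iterations. Taking it and repeating the procedure produces an unbounded sequence satisfying (1.3).

## 4 Applications

The projection and resolvent methods of [6, Section 4] are instances of Theorem 3.1. To see this, let $J:H\to H$ be firmly nonexpansive, so that $E=I-J$ satisfies $\|Ew-Ep\|^2\le\langle w-p,Ew-Ep\rangle$. For $D=\frac43E$ we have

$$2\langle w-p,Dw-Dp\rangle\ge\tfrac32\|Dw-Dp\|^2,\qquad 2\langle Dw,Dp\rangle\ge-\tfrac12\|Dw-Dp\|^2,$$

where the second inequality restates $\|Dw+Dp\|^2\ge0$. Their sum is (2.2) with $\rho=0$. Hence $J$ is generated by the single $0$-strictly pseudononspreading mapping $I-D$ and the parameter $3/4$, and $F(I-D)=F(J)$.

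In both applications we assume $0\le a_k\le b<1$ and (1.4). One choice that uses no operator norms is

$$\gamma_k=\frac{\|r_k\|^2}{\|A^*r_k\|^2+\|B^*r_k\|^2}\quad\text{if }r_k\ne0,\qquad\gamma_k=1\quad\text{if }r_k=0.$$

The denominator is nonzero when $r_k\neq0$, because $\|r_k\|^2=\langle x_k,A^*r_k\rangle-\langle y_k,B^*r_k\rangle$. Condition (1.4) holds with $\sigma=1/2$ and $\varepsilon=(1+\|A\|^2+\|B\|^2)^{-1}$.

### 4.1 Split feasibility problem

The problem of Censor and Elfving [16] asks for $x\in C$ with $Ax\in Q$. Suppose that it has a solution. Take $H_3=H_2$ and $B=I$, and let $U=P_C$ and $T=P_Q$ be the metric projections, which are firmly nonexpansive on the whole of $H_1$ and $H_2$. By Theorem 3.1, applied on the whole spaces, Algorithm 1.1 gives $x_k\rightharpoonup x^*$ and $y_k\rightharpoonup Ax^*$ for some solution $x^*$.

### 4.2 Variational problems via resolvent mappings

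Let $M_1$ and $M_2$ be maximal monotone operators on $H_1$ and $H_2$, and suppose that the system

$$0\in M_1x,\qquad0\in M_2y,\qquad Ax=By\tag{4.1}$$

has a solution. For $\mu,\nu>0$, the resolvents $U=(I+\mu M_1)^{-1}$ and $T=(I+\nu M_2)^{-1}$ are everywhere defined and firmly nonexpansive. Their fixed points are the zeros of $M_1$ and $M_2$, respectively. By Theorem 3.1, Algorithm 1.1 converges weakly to a solution of (4.1), and (3.1) holds.
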